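# Optimal Linear Sinkhorn Distributionally Robust Estimation and Control via Riccati Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributionally robust state estimation (DRSE) over a Sinkhorn or Wasserstein ball is usually posed as a conic program over observers with full memory, so both the design and the estimator grow with the horizon $T$. We solve this problem explicitly, up to a parameter whose dimension does not depend on $T$. The setting is a linear time-varying system with $n$ states and nondegenerate measurement noise, $N$ arbitrary disturbance records, a temporally white Gaussian reference, a strictly feasible radius, and strictly causal linear policies. We prove that every optimal Sinkhorn estimator is a risk-sensitive Kalman filter with $n+N$ states, and that the Wasserstein problem has an optimum of at most this order. The order bound extends to unconstrained output-feedback control with a positive definite input penalty, and to infinite-horizon Sinkhorn estimation with finite total cost. For fixed $N$ and system dimensions, a $(1+\delta)$-optimal estimator is computed in a number of arithmetic operations nearly linear in $T$ and logarithmic in $1/\delta$. We also prove two converses. With one state fewer, the worst-case error can be larger by any factor. Among smooth, increasing, convex spectral costs, only the entropic cost and its quadratic limit have exact optima whose order is bounded independently of the horizon over time-varying systems.

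## I. Introduction

The Kalman filter [1] and the $\mathcal H_\infty$ filter [2] owe their practical success to recursion. Both have the order of the plant, and both are designed by one pass of a Riccati equation. Distributionally robust filters keep this form when the ambiguity is imposed one step at a time [3], [4], or is a relative entropy ball around a Gaussian state-space model [5].

A transport ball on the whole disturbance trajectory is much harder to handle. For a Wasserstein ball with a white center, Kargin et al. [6] obtain a semidefinite program (SDP) of complexity $\tilde{\mathcal O}(T^6)$ and show that the stationary optimum has no finite-order realization. Acciaio, Hou and Kolleck [7] reach $\mathcal O(T^{3.5}\log T)$ for a restricted adapted Wasserstein ball around a Gaussian. Nylöf et al. [8] treat control with an elliptical center by a Frank–Wolfe method. For an empirical center and the Sinkhorn distance [9], Cescon, Martin and Ferrari-Trecate [10], [11] use system level synthesis (SLS) to obtain convex programs with $\Theta(T^2)$ variables.

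Feng et al. [12] recently developed the corresponding Sinkhorn DRSE. Their observer stores all past output errors. To handle a log-determinant in the objective, they solve one SDP per Frank–Wolfe iteration, at a stated cost that grows as $T^7$. They leave a recursive infinite-horizon design open. A recursion looks unlikely, since the samples need not follow any state-space model and the worst-case law is a Gaussian mixture with a dense covariance.

We show that the log-determinant makes a recursion possible. One matrix multiplier absorbs all the data terms into it, with no approximation. The resulting determinant is the entropy criterion of a plant with one additional constant state per sample. For strictly causal linear policies and under Assumption 1, our contributions are the following.

- **Exact recursion.** Every optimal Sinkhorn estimator is an explicit filter of order at most $n+N$, and the Wasserstein problem has an optimum with the same bound (Theorem 1). The Sinkhorn recursion also solves the infinite-horizon problem with finite total cost (Corollary 1). Two recursions solve unconstrained output-feedback control with a positive definite input penalty (Theorem 2).
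- **Fast design.** What remains is a convex problem in $1+N(N+1)/2$ variables. For estimation with fixed dimensions and $N$, we solve it in time nearly linear in $T$. The operation count does not depend on the conditioning of the system or of the samples (Theorem 3).
- **Converses.** The order $n+N$ cannot be lowered in general, even for constant-factor optimality (Theorem 4). Every smooth, increasing, convex spectral cost other than entropy and the quadratic cost forces the largest possible order on some two-state time-varying system (Theorem 5).

Several ingredients are classical. The minimum-entropy, or risk-sensitive, filter and controller are known [2], [13]–[15], and the reduction of control to estimation follows [16]. We prove the versions that we need. Initial-state weights appear in [17], multipliers with a trace objective in robust $\mathcal H_2$ analysis [18], and sample coefficients as unknowns in ensemble data assimilation [19]. Entropy is known to give degree-bounded interpolants [20], and general spectral costs are studied in [21]. To our knowledge, the exact reduction of the data-driven problem to an entropy criterion, its consequences, and the two converses are new.

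Section II states the design problem. Section III solves it, Section IV gives the converses, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\mathbb S^r$ is the space of symmetric $r\times r$ matrices, ordered by $\succeq$ and $\succ$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are Euclidean, spectral and Frobenius. We write $y_{<t}=(y_0,\dots,y_{t-1})$, $\mathbf e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\odot$ for a product of measures.

## II. Preliminaries

Consider the system

$$
x_{t+1}=A_tx_t+B_tw_t,\qquad y_t=C_tx_t+D_tw_t,\qquad z_t=F_tx_t, \tag{1}
$$

with $x_t\in\mathbb R^n$. The uncertainty is $\xi=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{n_\xi}$, and its blocks are indexed by $-1,0,\dots,T-1$. Stacking gives $(z_0,\dots,z_T)=G\xi$ and $(y_0,\dots,y_{T-1})=H\xi$. An *estimator* is a strictly causal linear map $\hat z_t=\sum_{j<t}K_{tj}y_j$. Its stacked error is $E\xi$, where

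$$
E=E(K)=G-KH. \tag{2}
$$

For $F_t=I$, this is the class optimized by SLS in [12]. Indeed, after translating the initial estimate to zero, the observer there reads $\hat x=\mathsf A\hat x+L(y-\mathsf C\hat x)$ in stacked form. The formulas $K=(I-\mathsf A+L\mathsf C)^{-1}L$ and $L=(I-\mathsf A)K(I-\mathsf CK)^{-1}$ are mutually inverse on strictly causal matrices.

**Definition 1 (Order).** The order of $K$ is

$$
\operatorname{ord}(K)=\max_{t}\ \operatorname{rank}\,[K_{ij}]_{i\ge t,\ j<t}. \tag{3}
$$

This is the smallest state dimension of a linear time-varying realization of $K$ [22]. Each set $\{K:\operatorname{ord}(K)\le k\}$ is closed.

Let $\hat{\mathbb P}_N$ be the empirical law of $\hat\xi_1,\dots,\hat\xi_N$, and let $\hat\Sigma=\frac1N\sum_i\hat\xi_i\hat\xi_i^\top$. No assumption is made on these vectors.

**Definition 2 (Sinkhorn ambiguity set [9], [12]).** Given $\epsilon\ge0$ and $\Sigma\succ0$, the set $\mathcal D_\epsilon(\hat{\mathbb P}_N,\theta)$ consists of the laws $\mathbb P$ such that

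$$
\inf_{\pi}\Big\{\mathbb E_\pi\|\xi-\xi'\|^2+\epsilon\,{\rm KL}\big(\pi\,|\,\hat{\mathbb P}_N\odot\mathcal N(0,\Sigma)\big)\Big\}\le\theta,
$$

where $\pi$ ranges over the couplings of $\hat{\mathbb P}_N$ and $\mathbb P$.

The DRSE problem is

$$
J^\star=\inf_KJ(K),\qquad J(K)=\sup_{\mathbb P\in\mathcal D_\epsilon(\hat{\mathbb P}_N,\theta)}\mathbb E_{\mathbb P}\|E\xi\|^2. \tag{4}
$$

Put $\tau=\epsilon/2$ and $\Omega=I+\tau\Sigma^{-1}$. The smallest feasible radius is [12]

$$
\theta_0=\tau\log\det(I+\Sigma/\tau)+{\rm Tr}\{(I-\Omega^{-1})\hat\Sigma\}.
$$

When $\epsilon=0$, every term with a factor $\epsilon$ or $\tau$ is omitted, and (4) is the Wasserstein DRSE.

**Assumption 1.**

1. The excess radius $\bar\theta=\theta-\theta_0$ is positive.
2. $\Sigma$ is block diagonal in time, so that $\Omega={\rm diag}\{\Omega_{-1},\dots,\Omega_{T-1}\}$.
3. $D_tD_t^\top\succ0$ for all $t$, and $E(K)\ne0$ for all $K$.

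By the third condition, $H$ has full row rank. The requirement $E(K)\neq0$ holds whenever $F_0\ne0$. Remark 1 relaxes the second condition. Neither stability nor observability is assumed.

We use the known dual of the inner problem. For $\epsilon>0$ it is [9, Theorem 1], evaluated for quadratic losses in [10] and [12, Appendix B]. For $\epsilon=0$ it follows from [23]. It states that $J(K)$ is the infimum, over $\lambda$ with $\lambda\Omega\succ E^\top E$, of

$$
\lambda\theta-\lambda\tau\log\det\frac{\Sigma(\lambda\Omega-E^\top E)}{\lambda\tau}
+{\rm Tr}\big\{[\lambda^2(\lambda\Omega-E^\top E)^{-1}-\lambda I]\hat\Sigma\big\}. \tag{5}
$$

Choose $M\in\mathbb R^{n_\xi\times r}$, $r\geq1$, with block rows $M_{-1},\dots,M_{T-1}$, such that

$$
MM^\top=\Omega^{-1}\hat\Sigma\Omega^{-1}. \tag{6}
$$

One choice is $M=N^{-1/2}\Omega^{-1}[\hat\xi_1\cdots\hat\xi_N]$, with $r=N$. If $\hat\Sigma\neq0$, one can also take $r=\operatorname{rank}\hat\Sigma$. Define

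$$
Y=I-\lambda^{-1}E\Omega^{-1}E^\top,\qquad \Gamma=M^\top E^\top Y^{-1}EM .
$$

The Woodbury identity gives $\lambda^2(\lambda\Omega-E^\top E)^{-1}=\lambda\Omega^{-1}+\Omega^{-1}E^\top Y^{-1}E\Omega^{-1}$. Hence (5) becomes

$$
J(K)=\inf_{\lambda>0,\ Y\succ0}J(K,\lambda),\qquad
J(K,\lambda)=\lambda\bar\theta-\lambda\tau\log\det Y+{\rm Tr}\,\Gamma. \tag{7}
$$

All three terms are nonnegative. We will often use

$$
\bar\theta\|E\Omega^{-1/2}\|_2^2+\|EM\|_F^2\ \le\ J(K)\ \le\ 2(\bar\theta+\tau)\|E\Omega^{-1/2}\|_F^2+2\|EM\|_F^2. \tag{8}
$$

The lower bound follows from $0\prec Y\preceq I$. For the upper bound, take $\lambda=2\|E\Omega^{-1/2}\|_F^2$ and use $-\log(1-x)\le2x$ on $[0,1/2]$. In particular, $J$ is finite and convex, hence continuous.

## III. Main Results

### A. Exact Reduction to an Entropy Criterion

Write the disturbance as $\xi=Mc+v$. The vector $c\in\mathbb R^r$ weights the recorded trajectories, and $v$ is a perturbation. Let $\zeta=(c,v)$. For $\lambda>0$ and $S\in\mathbb S^r$ with $S\succ0$, set

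$$
\mathcal E=E\,[\,M\ \ I\,],\qquad W={\rm diag}\{S,\lambda\Omega\}. \tag{9}
$$

We call $K$ *admissible* for $W$ if $W\succ\mathcal E^\top\mathcal E$. Its *entropy* is then

$$
\mathcal I(K;W)=\log\det W-\log\det(W-\mathcal E^\top\mathcal E)\ \ge 0. \tag{10}
$$

Define

$$
\mathcal L(K,\lambda,S)=\lambda\bar\theta+{\rm Tr}\,S+\lambda\tau\Big[\mathcal I(K;W)-\log\det\frac{S}{\lambda\tau}-r\Big] \tag{11}
$$

for admissible $K$, and $\mathcal L=+\infty$ otherwise.

**Lemma 1.** *The estimator $K$ is admissible if and only if $Y\succ0$ and $S\succ\Gamma$. In that case,*

$$
\mathcal L(K,\lambda,S)=J(K,\lambda)+{\rm Tr}(S-\Gamma)-\lambda\tau\Big[\log\det\frac{S-\Gamma}{\lambda\tau}+r\Big]. \tag{12}
$$

*The function $\mathcal L$ is jointly convex, and $J(K)=\inf_{\lambda,S}\mathcal L(K,\lambda,S)$.*

In (7), the estimator must balance an entropy term against a data term. In (11), it enters only through one entropy, which can be minimized explicitly.

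### B. Recursive Solution of the DRSE Problem

The state $s_t=(x_t,c)$ obeys

$$
s_{t+1}=\mathcal A_ts_t+\mathcal B_tv_t,\qquad y_t=\mathcal C_ts_t+D_tv_t,\qquad z_t=\mathcal F_ts_t, \tag{13}
$$

where

$$
\mathcal A_t=\begin{bmatrix}A_t&B_tM_t\\0&I\end{bmatrix},\quad
\mathcal B_t=\begin{bmatrix}B_t\\0\end{bmatrix},\quad
\mathcal C_t=[\,C_t\ \ D_tM_t\,],\quad \mathcal F_t=[\,F_t\ \ 0\,].
$$

If $\zeta\sim\mathcal N(0,W^{-1})$, then $v_t$ for $t\geq0$ and $s_0$ have the covariances

$$
R_t=(\lambda\Omega_t)^{-1},\qquad
P_0=\begin{bmatrix}M_{-1}\\I\end{bmatrix}S^{-1}\begin{bmatrix}M_{-1}\\I\end{bmatrix}^\top+{\rm diag}\{(\lambda\Omega_{-1})^{-1},0\}. \tag{14}
$$

Run the following recursion for as long as $Z_t\succ0$:

$$
\begin{aligned}
Z_t&=I-\mathcal F_tP_t\mathcal F_t^\top,\\
V_t&=P_t+P_t\mathcal F_t^\top Z_t^{-1}\mathcal F_tP_t,\\
\Lambda_t&=\mathcal C_tV_t\mathcal C_t^\top+D_tR_tD_t^\top,\\
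L_t&=(\mathcal A_tV_t\mathcal C_t^\top+\mathcal B_tR_tD_t^\top)\Lambda_t^{-1},\\
P_{t+1}&=\mathcal A_tV_t\mathcal A_t^\top+\mathcal B_tR_t\mathcal B_t^\top-L_t\Lambda_tL_t^\top .
\end{aligned} \tag{15}
$$

The associated risk-sensitive filter, denoted by $K_{\lambda,S}$, is

$$
\hat s_0=0,\qquad \hat s_{t+1}=\mathcal A_t\hat s_t+L_t(y_t-\mathcal C_t\hat s_t),\qquad \hat z_t=\mathcal F_t\hat s_t. \tag{16}
$$

Replacing $V_t$ by $P_t$ would give the Kalman predictor. The next lemma is the classical minimum-entropy property of (16).

**Lemma 2.** *Consider any system of the form (13) with $D_tD_t^\top\succ0$, input $\zeta=(\zeta_{-1},v_0,\dots,v_{T-1})$ and error map $\mathcal E$. Let $W={\rm diag}\{W_{-1},R_0^{-1},\dots,R_{T-1}^{-1}\}\succ0$. Suppose that $s_0$ is linear in $\zeta_{-1}$ and has covariance $P_0$ under $\mathcal N(0,W^{-1})$. An admissible estimator exists if and only if $Z_0,\dots,Z_T\succ0$. In that case, (16) is the unique minimizer of (10), and the minimum is $-\sum_{t=0}^T\log\det Z_t$.*

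Let $\mathcal S$ be the set of $(\lambda,S)$ with $\lambda>0$, $S\succ0$ and $Z_0,\dots,Z_T\succ0$. On $\mathcal S$ define

$$
\Psi(\lambda,S)=\lambda\bar\theta+{\rm Tr}\,S-\lambda\tau\Big[\sum_{t=0}^T\log\det Z_t+\log\det\frac S{\lambda\tau}+r\Big], \tag{17}
$$

and put $\Psi=+\infty$ elsewhere.

**Theorem 1.** *Under Assumption 1, the set $\mathcal S$ is nonempty, open and convex, the function $\Psi$ is convex, and*

$$
J^\star=\inf_{\mathcal S}\Psi,\qquad J(K_{\lambda,S})\le\Psi(\lambda,S)\quad\text{on }\mathcal S .
$$

1. *If $\epsilon>0$, then $\Psi$ attains its minimum. The optimal estimators in (4) are exactly the filters $K_{\lambda,S}$ at its minimizers.*
2. *If $\epsilon=0$, the filters along any minimizing sequence of $\Psi$ are bounded, and each of their limit points is optimal.*

*All these optimal estimators have order at most $n+r$. In particular, order $n+N$ suffices for every horizon.*

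Thus the optimal estimator tracks the plant state together with the combination of records that explains the measurements. Robust design amounts to choosing a prior precision $S$ for that combination and a scalar $\lambda$.

**Remark 1 (Correlated references).** Lemma 1 holds for every $\Sigma\succ0$. Suppose that, at every time, the past–future block of $\Sigma$ has rank at most $m$. Block inversion shows that the same holds for $\Sigma^{-1}$, $\Omega$ and $\Omega^{-1}$, and therefore for the block Cholesky factor $\mathsf U$ of $\Omega^{-1}$. Write $v=\mathsf Uv'$ and append an order-$m$ realization of $\mathsf U$ to (13). The weight on $v'$ is $\lambda I$, so Lemma 2 applies. Theorem 1 then holds with order at most $n+r+m$.

For given $(\lambda,S)$, the recursion does not depend on $T$. This permits an infinite horizon. Let the system, the reference and the records be defined for all times, take the choice of $M$ with $r=N$, and fix $\bar\theta$. Let $J_T$ be the cost (4) for the data truncated at $T$, with excess radius $\bar\theta$.

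**Corollary 1.** *Let $\epsilon>0$, and let Assumption 1 hold for every $T$. If the total cost $J_\infty(K)=\sup_TJ_T(K)$ is finite for some $K$, then there is a pair $(\lambda,S)$ for which (15)–(16) run forever and minimize $J_\infty$.*

By (8), finiteness holds for a discounted error $F_t=\beta^tI$ with $0<\beta<1$, bounded system matrices and records, and an exponentially stable observer with bounded gains.

The bound $n+N$ is informative when the horizon is long relative to $N$. For many samples, only their leading principal components matter.

**Corollary 2.** *Under Assumption 1, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Omega^{-1/2}\hat\Sigma\Omega^{-1/2}$. If $k\geq1$ and $\delta>0$ satisfy*

$$
\sum_{j>k}\max\{\sigma_j-\delta^2\tau,0\}\le\delta^2\bar\theta,
$$

*then some estimator of order at most $n+k$ has $J(K)\le(1+\delta)^2J^\star$.*

### C. Output-Feedback Control

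Add an input to (1):

$$
x_{t+1}=A_tx_t+B^u_tu_t+B_tw_t,\qquad z_t=F_tx_t+F^u_tu_t,\qquad (F_t^u)^\top F_t^u\succ0 .
$$

Now $u=Ky$ is strictly causal, and $E(K)$ in (4) is the closed-loop map from $\xi$ to $z$. Let $\mathcal B^u_t$ be $B^u_t$ padded with $r$ zero rows. Set $R_{-1}=P_0$, $\mathcal B_{-1}=I$ and $\tilde X_T=0$. For $t=T,\dots,0$, compute

$$
\begin{aligned}
\Theta_t&=(F_t^u)^\top F_t^u+(\mathcal B_t^u)^\top\tilde X_t\mathcal B_t^u,\\
U_t&=-\Theta_t^{-1}\big[(F_t^u)^\top\mathcal F_t+(\mathcal B_t^u)^\top\tilde X_t\mathcal A_t\big],\\
X_t&=\mathcal F_t^\top\mathcal F_t+\mathcal A_t^\top\tilde X_t\mathcal A_t-U_t^\top\Theta_tU_t,\\
\Delta_{t-1}&=R_{t-1}^{-1}-\mathcal B_{t-1}^\top X_t\mathcal B_{t-1},\\
\Pi_{t-1}&=\Delta_{t-1}^{-1}\mathcal B_{t-1}^\top X_t,\qquad
\tilde X_{t-1}=X_t+\Pi_{t-1}^\top\Delta_{t-1}\Pi_{t-1},
\end{aligned} \tag{18}
$$

for as long as $\Delta_{t-1}\succ0$. Then run (15) with $(\mathcal A_t,\mathcal C_t,\mathcal F_t,R_t,P_0)$ replaced by

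$$
\big((I+\mathcal B_t\Pi_t)\mathcal A_t,\ \ \mathcal C_t+D_t\Pi_t\mathcal A_t,\ \ \Theta_t^{1/2}U_t,\ \ \Delta_t^{-1},\ \ \Delta_{-1}^{-1}\big), \tag{19}
$$

and call the results $\tilde Z_t$ and $\tilde L_t$. The controller starts from $\hat s_0=0$ and is

$$
\begin{aligned}
u_t&=U_t\hat s_t,\qquad \hat a_t=\mathcal A_t\hat s_t+\mathcal B^u_tu_t,\\
\hat s_{t+1}&=(I+\mathcal B_t\Pi_t)\hat a_t+\tilde L_t(y_t-\mathcal C_t\hat s_t-D_t\Pi_t\hat a_t).
\end{aligned} \tag{20}
$$

**Theorem 2.** *Under Assumption 1, all conclusions of Theorem 1 hold for this control problem, with $K_{\lambda,S}$ given by (20). Here $\mathcal S$ is defined by $\lambda>0$, $S\succ0$ and positive definiteness of all $\Delta_t$ and $\tilde Z_t$. The sum in (17) is replaced by*

$$
\sum_{t=-1}^{T-1}\log\det(R_t\Delta_t)+\sum_{t=0}^T\log\det\tilde Z_t .
$$

*In particular, there is an optimal linear controller of order at most $n+N$.*

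### D. Cutting-Plane Solution Algorithm

We return to estimation. One pass of (15) evaluates $\Psi$ or detects infeasibility. Differentiating that pass supplies a cutting plane. We use the variable $p=(\lambda\bar\theta,S)$ and put $\rho=\tau/\bar\theta$.

**Algorithm 1.**

1. Run (15) with $V_t=P_t$ and $(\lambda,S)=(1/\bar\theta,I)$, without testing $Z_t$. Set $h=\sum_t{\rm Tr}\{\mathcal F_tP_t\mathcal F_t^\top\}$.
2. Run Vaidya's cutting-plane method [24] with the initial bound $\|p\|\le48hr(1+\rho)^2(1+r\rho)$. Answer each query as follows.
   - If $\lambda\le0$ or $S\not\succ0$, return the corresponding linear cut.
   - If (15) first fails at time $t$, choose $a\ne0$ with $a^\top Z_ta\le0$ and cut with the gradient of $-a^\top Z_ta$.
   - Otherwise record $\Psi$ and cut with its gradient. Stop if this gradient is zero.
3. Return the filter (16) at the best recorded point.

**Theorem 3.** *Let Assumption 1 hold and let $M$ be given. Let $q$ be the largest of the dimensions of $x_t,w_t,y_t,z_t$. For $\delta\in(0,1]$, put*

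$$
\chi=\log\frac{2rn_\xi(1+\epsilon/\bar\theta)}{\delta}.
$$

*After $\mathcal O(r^2\chi)$ queries, Algorithm 1 returns a filter with $J(K)\le(1+\delta)J^\star$. In exact arithmetic, counting elementary functions as single operations, its total cost is*

$$
\mathcal O\big([\,Tq(q+r)^2+r^6\,]\,r^2\chi\big),
$$

*with an absolute implied constant.*

For fixed $q$, $N$ and $\epsilon/\bar\theta$, this is $\mathcal O(T\log(T/\delta))$, while reading the records already takes time proportional to $T$. The bound includes the Wasserstein case. The randomized method of [25] replaces $r^6$ by $r^4$.

## IV. Analytical Case Study

Two explicit families of systems show that both the extra states and the entropic form are needed.

*Necessity of the additional states.* Removing even one state can destroy every constant-factor guarantee.

**Theorem 4.** *Fix $n,N\ge1$, $\epsilon\ge0$, $\bar\theta>0$ and $\varrho>1$. There are a time-varying system with $n$ states, $F_t=I$ and scalar measurements, and $N$ records of horizon $T=n+2N$, such that Assumption 1 holds with $\Sigma=I$ and*

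$$
J(K)>\varrho J^\star\qquad\text{whenever }\operatorname{ord}(K)<n+N .
$$

*Necessity of entropy.* When the records vanish and $\Sigma=I$, problem (7) at a fixed multiplier minimizes a spectral cost

$$
J_g(K)={\rm Tr}\,g(EE^\top),\qquad \|E\|_2^2<\gamma, \tag{21}
$$

with $g(x)=-\lambda\tau\log(1-x/\gamma)$ and $\gamma=\lambda(1+\tau)$. Here $1/g'$ is affine. The next theorem shows that this property alone decides whether the order is bounded.

**Theorem 5.** *Let $0<\gamma\le\infty$, and let $g\in C^2([0,\gamma))$ satisfy $g'>0$ and $g''\ge0$. Consider systems (1) with $D_tD_t^\top\succ0$.*

1. *If $1/g'$ is affine, every minimizer of (21) has order at most $n$, for every system and horizon.*
2. *Otherwise, for every $k\ge1$ there is a time-varying system with two states, scalar $y_t$ and $z_t$, and $T=2k-1$, for which (21) has a unique minimizer, and its order is $k$. This is the largest order of any estimator with these dimensions.*

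Another way to obtain a continuous nominal law is to convolve $\hat{\mathbb P}_N$ with $\mathcal N(0,\sigma^2I)$ and use a Wasserstein ball around the result. With vanishing records and a fixed multiplier, this gives $g(x)=\sigma^2\lambda x/(\lambda-x)$. Since $1/g'$ is proportional to $(\lambda-x)^2$, the second case applies. Entropic regularization therefore keeps the optimal order bounded, whereas kernel smoothing need not.

## V. Conclusion

With a white reference, the optimal linear Sinkhorn estimator and controller are given by Riccati recursions with one additional state per sample. The Wasserstein problem has optima with the same order bound. This reduces design to a convex problem whose dimension is independent of the horizon. For estimation, the number of states is sharp, and entropy is essentially the only smooth convex spectral cost with a bounded optimal order. Nonlinear policies, safety constraints and time-averaged infinite-horizon costs are not covered, and we have not studied the algorithm in finite precision.

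## Appendix

### A. Proof of Lemma 1

The lower right block of $W-\mathcal E^\top\mathcal E$ is $\lambda\Omega-E^\top E$. It is positive definite exactly when $Y\succ0$, and its determinant is $\det(\lambda\Omega)\det Y$. Its Schur complement is

$$
S-M^\top E^\top\big[I+E(\lambda\Omega-E^\top E)^{-1}E^\top\big]EM=S-\Gamma .
$$

This proves the admissibility criterion and gives

$$
\mathcal I(K;W)=\log\det S-\log\det Y-\log\det(S-\Gamma).
$$

Substitution into (11) yields (12).

If $\tau>0$, then $\mathcal L-J(K,\lambda)=\lambda\tau\sum_i(x_i-\log x_i-1)$, where the $x_i$ are the eigenvalues of $(S-\Gamma)/(\lambda\tau)$. This is nonnegative and vanishes at $S=\Gamma+\lambda\tau I$. If $\tau=0$, the difference is ${\rm Tr}(S-\Gamma)$, whose infimum is zero. Thus $\inf_S\mathcal L=J(K,\lambda)$, and (7) gives the formula for $J(K)$.

Finally, $X=W-\mathcal E^\top\mathcal E$ is matrix concave in $(K,\lambda,S)$, so the domain $\{X\succ0\}$ is convex. Up to a linear function of $(\lambda,S)$, $\mathcal L$ equals $-\tau\lambda\log\det(X/\lambda)$. This perspective function is convex in $(\lambda,X)$ and nonincreasing in $X$. Hence $\mathcal L$ is convex. ∎

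### B. Proof of Lemma 2

Fix $K$. Let $\mathcal E_t$ be the map from $\zeta$ to $z_t-\hat z_t$, and set

$$
Q_0=W,\qquad Q_{t+1}=Q_t-\mathcal E_t^\top\mathcal E_t .
$$

Admissibility means that $Q_0,\dots,Q_{T+1}\succ0$. We prove the following claim by induction.

*If $Q_t\succ0$, then $Z_j\succ0$ for $j<t$. Under $\zeta\sim\mathcal N(0,Q_t^{-1})$, the law of $s_t$ given $y_{<t}$ is $\mathcal N(\bar s_t,P_t)$, with $\bar s_t$ linear in $y_{<t}$. If $K$ agrees with (16) before time $t$, then $\bar s_t=\hat s_t$.*

The claim holds for $t=0$. Assume it for $t$. Splitting the error around the conditional mean gives

$$
\mathcal E_tQ_t^{-1}\mathcal E_t^\top=I-Z_t+\Xi_t,\qquad \Xi_t={\rm Cov}(\mathcal F_t\bar s_t-\hat z_t)\succeq0. \tag{22}
$$

Hence $Q_{t+1}\succ0$ if and only if $Z_t-\Xi_t\succ0$, and

$$
\det Q_{t+1}=\det Q_t\,\det(Z_t-\Xi_t). \tag{23}
$$

Suppose that $Q_{t+1}\succ0$, so that $Z_t\succ0$. Passing from $Q_t$ to $Q_{t+1}$ multiplies the Gaussian density by a constant times $\exp(\|\mathcal F_ts_t-\hat z_t\|^2/2)$. Given $y_{<t}$, the value $\hat z_t$ is fixed. Write $s_t=\bar s_t+P_t^{1/2}\eta$ with $\eta$ standard normal. The new precision of $\eta$ is $I-P_t^{1/2}\mathcal F_t^\top\mathcal F_tP_t^{1/2}$. By the Woodbury identity, the new conditional covariance of $s_t$ is $V_t$, whatever $\hat z_t$ is. If $\hat z_t=\mathcal F_t\bar s_t$, the conditional mean does not change.

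The errors up to time $t$ do not involve $v_t,v_{t+1},\dots$. Under the new law, $v_t$ is therefore still $\mathcal N(0,R_t)$ and independent of $(s_t,y_{<t})$. Gaussian conditioning of $s_{t+1}$ on $y_t$ gives the gain $L_t$ and the covariance $P_{t+1}$. This completes the induction.

For admissible $K$, all $Z_t$ are positive definite, and (23) gives

$$
\mathcal I(K;W)=-\sum_t\log\det(Z_t-\Xi_t)\ \ge\ -\sum_t\log\det Z_t .
$$

Equality requires every $\Xi_t$ to vanish. Since $y$ has a nondegenerate law, this forces $K$ to agree with (16) successively at $t=0,\dots,T$. Conversely, if all $Z_t\succ0$, induction shows that (16) has $\Xi_t=0$ and $Q_{t+1}\succ0$ for every $t$. ∎

### C. Proof of Theorem 1

Lemma 2 gives $\Psi(\lambda,S)=\min_K\mathcal L(K,\lambda,S)$, attained at $K_{\lambda,S}$. It also shows that $\mathcal S$ is the projection of the domain of $\mathcal L$. That domain is open, convex and nonempty. Lemma 1 now gives the convexity of $\Psi$ and both displayed assertions.

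Let $\epsilon>0$. We show that every set $\{\mathcal L\le b\}$ is compact. On this set,

$$
0<\min_{K'}\|E(K')\Omega^{-1/2}\|_2^2\le\|E\Omega^{-1/2}\|_2^2<\lambda\le b/\bar\theta .
$$

Since $H$ has full row rank, $K$ is bounded. The bounds $Y\preceq I$ and $-\lambda\tau\log\det Y\le b$ keep $Y$ uniformly positive definite. The eigenvalues $x$ of $(S-\Gamma)/(\lambda\tau)$ satisfy $x-\log x-1\le b/(\lambda\tau)$, so they lie in a compact subset of $(0,\infty)$. The sublevel set thus lies in a compact subset of the domain, on which $\mathcal L$ is continuous. It is therefore compact, and so is its projection $\{\Psi\le b\}$.

Consequently $\Psi$ has a minimizer, and the filter at any minimizer is optimal. Conversely, let $K$ be optimal. By compactness, $\mathcal L(K,\lambda,S)=J^\star$ for some $(\lambda,S)$. This pair minimizes $\Psi$, and $K$ minimizes the entropy for it. By Lemma 2, $K=K_{\lambda,S}$.

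Let $\epsilon=0$. Along a minimizing sequence, $J(K_{\lambda,S})\to J^\star$. The filters are bounded by (8), and their limit points are optimal by continuity. Each filter has $n+r$ states, and the order bound passes to limits. ∎

### D. Proofs of Corollaries 1 and 2

For Corollary 1, let $b=\inf_KJ_\infty(K)$, and let $\Psi_T$ be (17) at horizon $T$. The matrices $Z_t\preceq I$ do not depend on $T$, so $\Psi_T\le\Psi_{T+1}$. The sets $\{\Psi_T\le b\}$ are therefore nested. They are compact by Appendix C, and nonempty because $\min\Psi_T=\inf_KJ_T(K)\le b$. At a point of their intersection, $J_T(K_{\lambda,S})\le b$ for every $T$.

For Corollary 2, retain the $k$ leading eigenvalues and write

$$
MM^\top=M'(M')^\top+\Omega^{-1/2}\Sigma'\Omega^{-1/2},
$$

where $M'$ has at most $k$ columns. By hypothesis, $0\preceq\Sigma'\preceq\delta^2\tau I+\Sigma''$ for some $\Sigma''\succeq0$ with ${\rm Tr}\,\Sigma''\le\delta^2\bar\theta$. Let $J'$ be (7) with $M'$ in place of $M$, so that $J'\le J$.

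Fix $K$ and a feasible $\lambda$, and put $\Upsilon=\Omega^{-1/2}E^\top E\Omega^{-1/2}\prec\lambda I$. At $\lambda_+=(1+\delta)\lambda$, the corresponding matrix $Y_+$ satisfies both $Y_+\succeq Y$ and $Y_+\succeq\frac\delta{1+\delta}I$. Hence

$$
\begin{aligned}
J(K,\lambda_+)&\le(1+\delta)J'(K,\lambda)+\tfrac{1+\delta}{\delta}{\rm Tr}\{\Upsilon\Sigma'\}\\
&\le(1+\delta)J'(K,\lambda)+\delta(1+\delta)(\tau\,{\rm Tr}\,\Upsilon+\lambda\bar\theta)\\
&\le(1+\delta)^2J'(K,\lambda).
\end{aligned}
$$

The last step uses ${\rm Tr}\,\Upsilon\le-\lambda\log\det Y$. Thus $J'\le J\le(1+\delta)^2J'$. The proof of Theorem 1 applies to (7) with any matrix in place of $M$. It gives a minimizer of $J'$ of order at most $n+k$, which has the required cost. ∎

### E. Proof of Theorem 2

In stacked form, $z=G\xi+G_uu$ and $y=H\xi+H_uu$. The map $K\mapsto K(I-H_uK)^{-1}$ is a homeomorphism of the strictly causal matrices. The closed-loop map is affine in this parameter. It is also injective, because $G_u$ has full column rank and $H$ has full row rank. Lemma 1 and the convexity and compactness arguments of Appendix C therefore apply in this parameter. It remains to prove the analogue of Lemma 2.

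Admissibility and entropy are invariant under invertible changes of the input coordinates. Replace the first input block by $s_0$, and rename it $v_{-1}$. Then $W={\rm diag}\{R_{-1}^{-1},\dots,R_{T-1}^{-1}\}$. Put

$$
a_t=\mathcal A_ts_t+\mathcal B_t^uu_t,\qquad \tilde v_t=v_t-\Pi_ta_t,\qquad \tilde e_t=\Theta_t^{1/2}(U_ts_t-u_t).
$$

While (18) runs, completing squares gives

$$
\begin{aligned}
\|z_t\|^2+a_t^\top\tilde X_ta_t&=s_t^\top X_ts_t+\|\tilde e_t\|^2,\\
s_{t+1}^\top X_{t+1}s_{t+1}-v_t^\top R_t^{-1}v_t&=a_t^\top\tilde X_ta_t-\tilde v_t^\top\Delta_t\tilde v_t .
\end{aligned}
$$

By backward induction, $\tilde X_t\succeq0$, $\Theta_t\succ0$ and $X_t\succeq0$.

Suppose that $\Delta_j\succ0$ for $j\ge t$, and take an input with $v_j=0$ for $j<t-1$. Strict causality gives $z_j=0$ for $j<t$ and $s_t=\mathcal B_{t-1}v_{t-1}$. Summing the two identities yields

$$
\zeta^\top W\zeta-\|z\|^2=v_{t-1}^\top\Delta_{t-1}v_{t-1}+\sum_{j=t}^{T-1}\tilde v_j^\top\Delta_j\tilde v_j-\sum_{j=t}^T\|\tilde e_j\|^2. \tag{24}
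$$

If $\Delta_{t-1}\not\succ0$, choose $v_{t-1}\neq0$ with $v_{t-1}^\top\Delta_{t-1}v_{t-1}\le0$, and then choose the later inputs so that $\tilde v_j=0$. This can be done for every controller and makes (24) nonpositive. Thus admissibility requires all $\Delta_t\succ0$.

Assume this condition and use (24) with $t=0$. For a fixed controller, the change from $\zeta$ to $(v_{-1},\tilde v_0,\dots,\tilde v_{T-1})$ is block triangular with identity diagonal. It preserves definiteness and determinants. Let $\tilde{\mathcal I}$ be the entropy of the map from the new input to $\tilde e$, with weight ${\rm diag}\{\Delta_{-1},\dots,\Delta_{T-1}\}$. The two notions of admissibility coincide, and

$$
\mathcal I=\tilde{\mathcal I}-\sum_{t=-1}^{T-1}\log\det(R_t\Delta_t).
$$

In the new variables, the plant is

$$
s_{t+1}=(I+\mathcal B_t\Pi_t)a_t+\mathcal B_t\tilde v_t,\qquad y_t=\mathcal C_ts_t+D_t\Pi_ta_t+D_t\tilde v_t .
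$$

Split $s=s^0+s^u$ and $y=y^0+y^u$, where $(s^u,y^u)$ is the response to $u$ alone. The system for $(s^0,y^0)$ has the data (19). Since $y_t^u$ depends only on $u_0,\dots,u_t$, strictly causal maps $y\mapsto u$ correspond bijectively to strictly causal maps $y^0\mapsto u$. The map from $u$ to $\hat z^0_t=\Theta_t^{1/2}(u_t-U_ts_t^u)$ is causal with a causal inverse, and

$$
\tilde e_t=\Theta_t^{1/2}U_ts_t^0-\hat z_t^0 .
$$

Minimizing $\tilde{\mathcal I}$ is therefore the problem of Lemma 2 with the data (19). Its unique solution is $u_t=U_t(\hat s_t^0+s_t^u)$. Adding the recursions for $\hat s^0$ and $s^u$ gives (20). ∎

### F. Proof of Theorem 3

We use the following result [24]. Suppose that a convex set in $\mathbb R^d$ has a separation oracle, lies within distance $\varrho_1$ of the origin, and contains a ball of radius $\varrho_2$. Vaidya's method finds one of its points in $\mathcal O(d\log(d\varrho_1/\varrho_2))$ queries, with $\mathcal O(d^3)$ further operations per query. We apply it with $d=1+r(r+1)/2$ to

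$$
\mathcal T=\{p:\Psi\le(1+\delta)J^\star\}.
$$

*Scale.* Step 1 computes the Kalman cost

$$
h=\min_K\big\{\bar\theta\|E\Omega^{-1/2}\|_F^2+\|EM\|_F^2\big\}>0 .
$$

By (8), $J^\star\ge h/n_\xi$. Let $\mathbb B$ be the ball of radius $h$ around $(3h,3hI)$. On $\mathbb B$, the number $\lambda\bar\theta$ and the eigenvalues of $S$ lie in $[2h,4h]$. The Kalman estimator from step 1 then has ${\rm Tr}\{\mathcal EW^{-1}\mathcal E^\top\}\le1/2$, so it is admissible with entropy at most $1$. Since $\lambda\tau\le4h\rho$ and $\log x\le x$, (11) gives

$$
\Psi\le4h(1+r)+4h\rho(1+2r\rho)\le\bar J:=8hr(1+\rho)^2\qquad\text{on }\mathbb B .
$$

*Outer radius.* On $\mathcal T$ we have $\Psi\le2\bar J$. For $\tau>0$, apply $x-\log x-1\ge\max\{0,x/2-1\}$ to the eigenvalues of $S/(\lambda\tau)$ in (17). This gives

$$
\lambda\bar\theta\le2\bar J,\qquad {\rm Tr}\,S\le4\bar J+2r\lambda\tau\le4\bar J(1+r\rho).
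$$

The same bounds are immediate for $\tau=0$. We can thus take $\varrho_1=6\bar J(1+r\rho)$, as in step 2.

*Inner radius.* Choose $p^\circ$ with $\Psi\le(1+\delta/2)J^\star$, and let $\alpha=\delta h/(2n_\xi\bar J)$. By convexity, $(1-\alpha)p^\circ+\alpha\mathbb B\subset\mathcal T$. Hence we can take $\varrho_2=\alpha h$, and $\log(d\varrho_1/\varrho_2)=\mathcal O(\chi)$.

*Cuts.* At a feasible point outside $\mathcal T$, the gradient of $\Psi$ separates that point from $\mathcal T$. Suppose instead that (15) first fails at time $t$. By Appendix B, the set on which it reaches time $t$ is the projection of the convex set $\{(K,p):Q_t\succ0\}$. On this projection, (22) gives

$$
a^\top(I-Z_t)a=\min_{K:\,Q_t\succ0}a^\top\mathcal E_tQ_t^{-1}\mathcal E_t^\top a .
$$

The function $(x,Q)\mapsto x^\top Q^{-1}x$ is convex and nonincreasing in $Q$. Moreover, $\mathcal E_t$ is affine and $Q_t$ is matrix concave in $(K,p)$. Thus $-a^\top Z_ta$ is convex in $p$. It is nonnegative at the query and negative on $\mathcal S$, so its gradient gives a valid cut.

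Every query outside $\mathcal T$ therefore receives a valid answer. Some query among the first $\mathcal O(r^2\chi)$ lies in $\mathcal T$, and so does the best recorded point. Theorem 1 gives the performance bound.

*Cost.* The last $r$ rows of $\mathcal A_t$ are $[\,0\ \ I\,]$, and $Z_t$ and $\Lambda_t$ have size at most $q$. One pass, including (14), costs $\mathcal O(Tq(q+r)^2+r^3)$. Symmetric elimination tests definiteness and finds $a$. Reverse-mode differentiation computes the required gradient within a constant multiple of this cost [26]. Adding $\mathcal O(d^3)=\mathcal O(r^6)$ per query completes the count. ∎

### G. Proof of Theorem 4

Let $w_t=(w_t',w_t'')\in\mathbb R^2$ and $t_*=N+n$, so that $T=t_*+N$. Set $y_t=w_t'$ for $t<t_*$ and $y_t=w_t''$ afterwards. For $a>0$, define

$$
x_{t+1}=\begin{cases}0,&0\le t<N,\\ x_t+a\,\mathbf e_{t-N+1}w'_t,&N\le t<t_*,\\ \mathbf e_1w_t',&t_*\le t<T.\end{cases}
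$$

Record $i$ has $w'_{i-1}=w'_{t_*+i-1}=a$, and all its other entries are zero. Here $\Omega=(1+\tau)I$, and we take $M=[\hat\xi_1\cdots\hat\xi_N]/((1+\tau)\sqrt N)$.

The rule $\hat z_0=0$, $\hat z_t=x_t$ for $1\le t\le t_*$, and $\hat z_{t_*+i}=\mathbf e_1y_{i-1}$ is a strictly causal estimator. It has $EM=0$ and $\|E\|_F^2=n+2N$. By (8),

$$
J^\star\le2(\bar\theta+\tau)(n+2N)\qquad\text{for every }a .
$$

Now let $\operatorname{ord}(K)<t_*$. The block in (3) at time $t_*$ has $t_*$ columns, so it annihilates some nonzero $\eta=(\eta',\eta'')\in\mathbb R^N\times\mathbb R^n$. Take $\xi=a^{-1}\sum_i\eta_i'\hat\xi_i+v$, where $v$ has the entries $w'_{N+j-1}=\eta''_j$ and is otherwise zero. Then $y_{<t_*}=\eta$, and all later measurements vanish. Thus $\hat z_t=0$ for $t\ge t_*$, while $x_{t_*}=a\eta''$ and $x_{t_*+i}=\mathbf e_1\eta_i'$. It follows that

$$
\|E\xi\|^2\ge\|\eta'\|^2+a^2\|\eta''\|^2 .
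$$

On the other hand, (8) gives

$$
\|E\xi\|^2\le\frac{2N(1+\tau)^2}{a^2}\|EM\|_F^2\|\eta'\|^2+2\|E\|_2^2\|\eta''\|^2
\le\frac{C\,J(K)}{a^2}\big(\|\eta'\|^2+a^2\|\eta''\|^2\big),
$$

with $C=2\max\{N(1+\tau)^2,(1+\tau)/\bar\theta\}$. Hence $J(K)\ge a^2/C$. Taking $a$ large proves the theorem. ∎

### H. Proof of Theorem 5

The map $E\mapsto EE^\top$ is matrix convex, and the trace of a convex nondecreasing function is convex and monotone. Applying this to $g(x)-g'(0)x$ shows that $J_g-g'(0)\|E\|_F^2$ is convex. Since $H$ has full row rank, $J_g$ is strictly convex on its open convex domain. Any stationary point is therefore the unique minimizer.

*Part 1.* Write $1/g'(x)=a-bx$, where $a>0$ and $b\ge0$. If $b=0$, the cost is quadratic and the minimizer is the Kalman predictor. If $b>0$, then $\gamma\le a/b$. Up to a constant, $bJ_g$ is the entropy of system (1) with $W=(a/b)I$. A minimizer on the open domain of (21) also minimizes this convex function over all admissible estimators. By Lemma 2, it has order at most $n$.

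*Part 2.* Let $T=2k-1$, $x_t=(x_t',x_t'')$ and $w_t=(w_t',w_t'')$. Consider

$$
\begin{aligned}
x'_{t+1}&=w'_t,& x''_{t+1}&=x''_t,\\
z_t&=\sqrt{\ell_t}\,x_t'+\sqrt\omega\,x_t'',\qquad& y_t&=\alpha_tx_t'+\sqrt{1-\alpha_t^2}\,w_t'',
\end{aligned}
$$

with $\ell_t\in(0,\gamma)$, $\alpha_t\in(0,1)$ and small $\omega\ge0$. Put $\kappa_t=\alpha_t\sqrt{\ell_t}$. Then $HH^\top=I$, and $\bar C=GH^\top$ is rectangular diagonal with entries $\kappa_t$. Therefore

$$
EE^\top={\rm diag}\{\ell_t\}+\omega\mathbf 1\mathbf 1^\top-K\bar C^\top-\bar CK^\top+KK^\top .
$$

The stationarity equations are

$$
\big[g'(EE^\top)(\bar C-K)\big]_{ij}=0\qquad(i>j). \tag{25}
$$

They hold at $(K,\omega)=(0,0)$.

The matrix function $X\mapsto g'(X)$ is continuously differentiable. By the Daleckii–Krein formula [27, Theorem V.3.3], its derivative at ${\rm diag}\{\ell_t\}$ multiplies entry $(i,j)$ by

$$
\phi_{ij}=\frac{g'(\ell_i)-g'(\ell_j)}{\ell_i-\ell_j}\ge0,
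$$

interpreted as $g''(\ell_i)$ when the arguments coincide. Since $K$ is strictly lower triangular, the differential of the left side of (25) at the origin is

$$
\phi_{ij}\kappa_j\,{\rm d}\omega-\big(g'(\ell_i)+\phi_{ij}\kappa_j^2\big)\,{\rm d}K_{ij}.
$$

The coefficient of ${\rm d}K_{ij}$ is nonzero. By the implicit function theorem, the minimizer exists for small $\omega>0$ and satisfies

$$
K_{ij}(\omega)=\omega\,\frac{\phi_{ij}\kappa_j}{g'(\ell_i)+\phi_{ij}\kappa_j^2}+o(\omega). \tag{26}
$$

Fix $\ell\in(0,\gamma)$. For $j<k$, take $\ell_j=\ell$ and distinct $\alpha_j$. The function

$$
b(x)=\frac{g'(x)-g'(\ell)}{(x-\ell)\,g'(x)}
$$

extends continuously to $(0,\gamma)$ and is nonnegative. Since $g'(\ell)/g'(x)=1-b(x)(x-\ell)$ and $1/g'$ is not affine, $b$ is not constant. Its range is thus a nondegenerate interval. Choose $\ell_k,\dots,\ell_{2k-1}$ so that the numbers $b_i=b(\ell_i)$ are positive and distinct. By (26),

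$$
\lim_{\omega\downarrow0}\frac{K_{ij}(\omega)}{\omega\,\kappa_j}=\frac1{b_i^{-1}+\kappa_j^2}\qquad(k\le i\le2k-1,\ \ 0\le j<k).
$$

The limit is a Cauchy matrix with distinct row parameters and distinct column parameters, so it is nonsingular. For small $\omega>0$, the block in (3) at time $k$ therefore has rank $k$. No estimator has larger order, because the block at time $t$ has size $(2k-t)\times t$. ∎
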